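# Inverse Contextual Bandits at the Efficiency Limit: The Exact Price of Hidden Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Inverse Contextual Bandit (ICB) problem, an observer sees a learner's contexts and actions but none of its rewards. We determine what this costs in the Bayesian linear model with smooth contexts. The best observer matches a reward-aware observer in the leading constant, and its total extra regret over an infinite horizon is finite. The part incurred after round $N$ is $\Theta(N^{-1/3})$ if the learner maximizes discounted reward, and $\Theta(N^{-1/4})$ if it uses Thompson sampling. In the second case the observer has asymptotically half the learner's regret. The same laws hold in every equilibrium of any connected undirected network of learners who watch one another. Thus $n$ self-interested learners obtain the full factor-$n$ gain of sharing rewards, from discrete actions alone. Finally, suffix imitation attains the optimal price up to logarithms by keeping only the last $N^{2/3}$ or $N^{3/4}$ rounds, whereas keeping any constant fraction of the log loses a constant factor.

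## 1 Introduction

The log of a bandit system often records its decisions and omits its rewards. Kong, Zhang and Shen [1] asked whether a reader of this log can do as well as the system itself. Under a Massart-type noise condition and a uniform reward gap, they showed that discarding $N^\alpha$ rounds and imitating the rest gives predictive regret $\tilde O(N^{-1/2})$. This matches the usual worst-case guarantee for the learner. Their experiments, which have no gap, suggest more: the two errors are numerically close, and the observer sometimes wins.

Matching upper bounds do not tell us how much information is lost. With smooth contexts a good learner has per-round regret of order $1/t$, so a loss must be sought in the constant or beyond it. There is reason to expect one. In finite-state models of social learning, coarse actions lose part of the learning rate, and in large groups they lose almost all of it [9, 10].

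Two difficulties arise. The learner's belief keeps moving while the observer tries to locate it. Moreover, when learners watch each other, their beliefs have no usable closed form, and each hears its own information repeated back. We address both with one observation: the hidden part of a belief is approximately *the difference of two martingale increments*, one for the public history and one for the full history.

Our contributions are the following. Here $\kappa$ is an explicit constant and $\tau$ is the total precision of the rewards in one round.

- **The exact price.** Seeing all rewards gives regret $\kappa/(\tau t)+O(t^{-3/2})$ in round $t$. Seeing only actions adds a total of $\Theta(N^{-1/3})$ after round $N$, or $\Theta(N^{-1/4})$ if a Thompson sampler is present (Theorem 1).
- **Learners who watch learners.** On every strongly connected network, every rational agent has cumulative regret $(\kappa/\tau)\log N+O(1)$. No central planner achieves a better average constant (Corollary 1).
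- **The burn-in length.** Suffix imitation is efficient when the suffix length $L$ satisfies $\sqrt N\log N\ll L\ll N$. It is inefficient when $L$ is proportional to $N$, and hence for every burn-in $N^\alpha$ with $\alpha<1$ (Theorem 2).

## 2 Related Work

**Inverse bandits.** Guo et al. [2] and Guha et al. [3] estimate rewards from one run of a known algorithm. Other work reconstructs the learner's evolving beliefs [4, 5]. Online inverse linear optimization [6, 7] handles arbitrary contexts, with additive terms that grow with the demonstrator's suboptimality. Our benchmark is the best use of the hidden rewards, which can be strictly better than the demonstrator. The closest work is [1], from which we take predictive regret and suffix imitation. Our second imitation loss is the feature matching of [8].

**Social learning.** With finitely many states, Harel et al. [9] and Huang, Strack and Tamuz [10] bound the speed of learning independently of group size. Recent papers prove a strict gain over learning alone [11, 12]. Vives [13] found slow learning from noisy prices. Full aggregation is known when agents with one Gaussian signal each exchange exact estimates [14]. We obtain it from finitely many actions while new private data keep arriving, and we identify the second-order loss. Three ideas come from this literature: comparing an agent with a neighbor it could imitate, showing that patient agents become nearly myopic (both used in [10]), and deducing efficiency from agreement by orthogonality [14].

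**Contextual bandits and drift.** Greedy play has logarithmic regret under diverse contexts [15]. Balancing window length against drift is classical in concept tracking [16].

## 3 Preliminary

### 3.1 Linear Contextual Bandits

Let $d,K\ge2$. A context is $X=(X^1,\dots,X^K)\sim D$, with $X^a\in\mathbb R^d$ and Euclidean norm $|X^a|\le1$. Write $\bar v=v/|v|$, with $\bar 0$ a fixed unit vector. Let $\pi_v(X)=\arg\max_a\langle X^a,\bar v\rangle$, with a fixed tie rule, and let $x(v)=X^{\pi_v(X)}$. Define
$$V(v)=\mathbb E_X\max_a\langle X^a,v\rangle,\qquad \phi(v)=\mathbb E_X\,x(v),\qquad \Sigma(v)=\mathbb E_X\,x(v)x(v)^\top .$$
The *predictive regret* of $\pi_v$ under parameter $\theta$ is $\rho(\theta,v)=V(\theta)-\langle\theta,\phi(v)\rangle$.

**Assumption 1 (Smooth contexts).** There are $c,C>0$ such that, for every unit vector $v$:

(a) $\Pr(|\langle X^a-X^{a'},v\rangle|\le s)\le Cs$ for all $a\ne a'$ and $s>0$.

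(b) $\mathbb E_X\min_a\langle X^a,v\rangle^2\ge c$.

(c) $V$ is $C^2$ away from $0$, its Hessian $H$ is Lipschitz on the unit sphere, and $H(v)\succeq c(I-vv^\top)$.

It follows that $\phi=\nabla V$ away from $0$, that $H(v)v=0$, and that $cI\preceq\Sigma(v)\preceq I$.

**Example 1.** Independent uniform features on the unit sphere satisfy Assumption 1 for $d\ge3$. Their projections have bounded densities, and $V(v)$ is a positive multiple of $|v|$. These are normalized Gaussian features, as in the experiments of [1].

**Example 2.** Any $D$ with a Lipschitz density on $\mathbb R^{dK}$ that is positive at the origin also qualifies. Boundedness of the density gives (a) and (b). By the coarea formula, $H(v)$ is a sum of integrals of $(X^a-X^{a'})(X^a-X^{a'})^\top$ over the surfaces where two arms tie for the maximum. Positivity near the origin gives the lower bound. Rotating $v$ amounts to rotating the density, which gives the Lipschitz bound.

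**Assumption 2 (Smooth prior).** The parameter $\theta$ has a density $f\in C^1(\mathbb R^d)$ with compact support in $\{0<|\theta|\le1\}$, and $\int_{f>0}|\nabla f|^2/f<\infty$.

We write $P$ for the law of the whole process and $u=\bar\theta$. Set
$$\kappa=\tfrac12\,\mathbb E_P\big[\,|\theta|^{-1}\operatorname{tr}\big(H(u)\Sigma(u)^{-1}\big)\big]>0 .$$

### 3.2 Inverse Contextual Bandits

There are $n$ agents. In round $t=0,1,\dots$, agent $i$ receives an independent context $X_{i,t}\sim D$ and picks an arm $a_{i,t}$ with feature $x_{i,t}$. We write $x_{i,t}(v)$ for the feature that $\pi_v$ would pick.

**Learners and observers.** A *learner* privately sees the reward $\langle x_{i,t},\theta\rangle+\xi_{i,t}$, with independent noise $\xi_{i,t}\sim\mathcal N(0,1/\tau_i)$. An *observer* sees no rewards and has $\tau_i=0$. We assume $\tau=\sum_i\tau_i>0$ and put $\omega_i=\tau_i/\tau$.

**Information.** Let $\mathcal H_{j,t}$ be generated by the contexts and actions of $j$ before round $t$. Agent $i$ knows $\mathcal F_{i,t}$, which is generated by $\mathcal H_{i,t}$, its own past rewards, and $\mathcal H_{j,t}$ for each $j$ that it *watches*. The pooled information is $\mathcal G_t=\bigvee_i\mathcal F_{i,t}$.

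**Definition 1.** The network is *connected* if from every agent there is a chain to every learner in which each agent watches the next. It is *reciprocal* if, in addition, any two learners are joined by a chain in which consecutive agents watch each other.

The setting of [1], one learner watched by one observer, is reciprocal. So is every connected undirected network.

**Definition 2 (Price of hidden rewards).** Let
$$r_i(t)=\mathbb E_P[V(\theta)-\langle x_{i,t},\theta\rangle],\qquad R_i(N)=\sum_{t<N}r_i(t).$$
Let $r^*(t)$ be the least expected regret of a policy chosen with knowledge of $\mathcal G_t$. The price paid by agent $i$ from round $N$ on is
$$\Gamma_i(N)=\sum_{t\ge N}\big(r_i(t)-r^*(t)\big).$$
Every term of this sum is nonnegative.

## 4 Learning and Short-Suffix Imitation

### 4.1 Agents' Strategies

A strategy maps an agent's history and current context to a distribution over arms. By Kuhn's theorem, remembering private coin flips adds nothing. Each agent is of one of two kinds.

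- A **rational** agent has a discount factor $\delta_i\in[0,1)$. Its strategy maximizes $\sum_t\delta_i^t\,\mathbb E_P\langle x_{i,t},\theta\rangle$, given the others' strategies. For $\delta_i=0$ we mean that it maximizes its expected reward in each round.
- A **Thompson sampler** is a learner that draws $\tilde\theta\sim P(\cdot\mid\mathcal F_{i,t})$ and plays $\pi_{\tilde\theta}$.

Our results hold for every such profile, in particular for every Nash equilibrium. When all $\delta_i=0$, a profile exists by induction on $t$. Throughout,
$$\gamma=\begin{cases}1/3&\text{if all agents are rational,}\\ 1/4&\text{otherwise.}\end{cases}$$

A rational observer with $\delta_i=0$ uses the Bayes-optimal policy given its log. Lower bounds for it therefore apply to every reward-free procedure.

### 4.2 Observer's Algorithm

The following procedure uses no knowledge of the prior, the noise, $D$ or the network.

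> **Algorithm 1 (Suffix imitation).**
> Input: $N$ rounds of agent $j$'s log and a suffix length $L$.
> Discard the first $T=N-L$ rounds. Return a unit vector $\hat v_N$ minimizing $\big|\sum_{s=T}^{N-1}\ell_s(v)\big|$, where
> $$\ell_s(v)=\mathbf 1\{a_{j,s}\ne\pi_v(X_{j,s})\}\quad\text{(0–1 loss)}\qquad\text{or}\qquad \ell_s(v)=x_{j,s}-x_{j,s}(v)\quad\text{(feature loss)}.$$

With the 0–1 loss this is the algorithm of [1].

## 5 Provable Guarantees

Assumptions 1 and 2 hold throughout. Constants $c,C>0$ may depend on all model parameters, but not on time.

**Conventions.** Put $b=\mathbb E_P|\theta|$ and $dQ=|\theta|\,dP/b$. This changes only the prior, and $dQ/dP$ is bounded above and below. Since $\mathbb E_P\langle x,\theta\rangle=b\,\mathbb E_Q\langle x,u\rangle$, rewards under $Q$ are effectively linear in $u$.

We write $\mathbb E=\mathbb E_Q$, and we write $\mathbb E_t$ and $Q_t$ for conditioning on $(\theta,\mathcal G_t)$. The norm and inner product of $L^2(Q)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The notation $Y_t=O_*(g_t)$ means $\|Y_t\|_q\le C_qg_t$ for every $q<\infty$, and $O_2$ means the same for $q=2$. We use Burkholder's inequality in the form $\|\sum Y_s\|_q^2\le C_q\sum\|Y_s\|_q^2$, for martingale differences and $q\ge2$.

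Define the private, public and pooled beliefs
$$m_{i,t}=\mathbb E[u\mid\mathcal F_{i,t}],\qquad p_{i,t}=\mathbb E[u\mid\mathcal H_{i,t}],\qquad M_t=\mathbb E[u\mid\mathcal G_t].$$
The best policies given $\mathcal F_{i,t}$ and $\mathcal G_t$ are $\pi_{m_{i,t}}$ and $\pi_{M_t}$. Hence $r^*(t)=b\,\mathbb E\rho(u,M_t)$, and $\rho_i(t):=b\,\mathbb E\rho(u,m_{i,t})$ is nonincreasing. Our main object is
$$e_i(t)=\|M_t-m_{i,t}\|^2 .$$

Suppose some $\mathcal A_t$-measurable vector is within $O_*(t^{-1/2})$ of $u$. By conditional Jensen, $m=\mathbb E[u\mid\mathcal A_t]$ then satisfies
$$u-m=O_*(t^{-1/2}),\qquad 1-|m|^2=\mathbb E\big[|u-m|^2\mid\mathcal A_t\big]=O_*(t^{-1}).\tag{1}$$
In particular, $m-\bar m=O_*(t^{-1})$ and $\mathbf 1\{|m|<1/2\}=O_*(t^{-2})$.

**From regret to estimation error.**

**Lemma 1.** For all $v,w$,
$$\Pr\nolimits_X(\pi_v\ne\pi_w)\le C|v-w|+\mathbf 1\{|v|<1/2\}.$$
If $|v|=1\ge|w|$, then
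$$\phi(w)=\phi(v)+H(v)(w-v)+O(|w-v|^2),$$
$$\rho(v,w)=\tfrac12(w-v)^\top H(v)(w-v)+O(|w-v|^3).$$
If $|v|=|w|=1$, then $\rho(v,w)\asymp|v-w|^2$ and $|\phi(v)-\phi(w)|\ge c|v-w|$.

*Proof.* If the two policies differ, two arms have $v$-scores within $2|v-w|$. Assumption 1(a) gives the first claim.

The expansions are trivial for $|w-v|\ge1/2$. Otherwise they follow from Taylor's theorem, since $\rho(v,w)=V(v)-V(w)-\langle\nabla V(w),v-w\rangle$.

Along a unit-speed geodesic $w_s$ starting at $v$, we have $v=w_s\cos s-\dot w_s\sin s$. Therefore
$$\tfrac{d}{ds}\rho(v,w_s)=\sin s\;\dot w_s^\top H(w_s)\dot w_s\ge c\sin s .$$
Integrating gives $\rho(v,w)\ge c|v-w|^2$. The last claim follows from $\langle v-w,\phi(v)-\phi(w)\rangle=\rho(v,w)+\rho(w,v)$. ∎

For each learner $k$, define
$$A=|\theta|^{-1}(I-uu^\top)\Sigma(u)^{-1},\qquad W_{k,t}=\frac1t\sum_{s<t}Ax_{k,s}\xi_{k,s},\qquad W_t=\sum_k\omega_kW_{k,t}.$$
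The process $tW_{k,t}$ is a martingale for the filtration $\sigma(\theta,\mathcal G_t)$, and $W_{k,t}=O_*(t^{-1/2})$. Let
$$\mu_t=\frac1t\sum_{s<t}\sum_i\mathbf 1\{a_{i,s}\ne\pi_u(X_{i,s})\},\qquad \eta_t=t^{-1}+t^{-1/2}\|\mu_t\|_4 .$$

**Lemma 2.** Let the strategies be arbitrary, possibly using all of $\mathcal G_t$. Each learner $k$ can compute from its own data an estimate $\hat\theta_{k,t}=\theta+O_*(t^{-1/2})$. Its direction $Z_{k,t}$ and the pooled belief satisfy
$$Z_{k,t}=u+W_{k,t}+O_2(\eta_t),\qquad M_t=u+W_t+O_2(\eta_t).$$
Moreover, $r^*(t)=\kappa/(\tau t)+O(t^{-1/2}\eta_t)$.

This is a least-squares calculation, given in Appendix A.1.

**Actions are centered on beliefs.**

**Lemma 3.** On a connected network, every $m_{i,t}$ and $p_{i,t}$ satisfies (1), and $\mu_t=O_*(t^{-1/2})$. Furthermore,
$$\mathbb E_t\,x_{i,t}=\phi(m_{i,t})+O_*(t^{-1}).\tag{2}$$

- If $i$ is rational, then $Q_t\big(a_{i,t}\ne\pi_{m_{i,t}}(X_{i,t})\big)=O_*(t^{-1})$ and $r_i(t)=\rho_i(t)+O(t^{-2})$.
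- If $i$ is a Thompson sampler, this probability is $O_*(t^{-1/2})$ and $r_i(t)=2\rho_i(t)+O(t^{-3/2})$.

*Proof.* Call $i$ *accurate* if $m=m_{i,t}$ satisfies (1). Learners are accurate by Lemma 2. We first prove (2) and the two bullet points for an accurate agent.

*Rational agents.* Put
$$\lambda=\mathbb E[\rho(u,m)\mid\mathcal F_{i,t}]=O_*(t^{-1}),\qquad \Delta=\langle x_{i,t}(m)-x_{i,t},m\rangle\ge0 .$$
Let $E=\{\Delta>\lambda\delta_i/(1-\delta_i)\}$. Consider the deviation that, on $E$, discards the prescribed action and plays the fixed policy $\pi_m$ from round $t$ on. It saves $\mathbb E[\Delta\mathbf 1_E]$ in round $t$. In each later round it costs at most $\mathbb E[\lambda\mathbf 1_E]$, however the others react, because the original regret is nonnegative. Optimality forces $Q(E)=0$.

So $a_{i,t}\ne\pi_m(X_{i,t})$ requires two arms with $m$-scores within $C\lambda$. This has conditional probability $O_*(t^{-1})$. Both (2) and $r_i(t)-\rho_i(t)=b\,\mathbb E\Delta=O(t^{-2})$ follow.

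*Thompson samplers.* Let $\tilde u$ be the sampled direction and $m^P=\mathbb E_P[u\mid\mathcal F_{i,t}]$. Under $P$, the vectors $u$ and $\tilde u$ are i.i.d. given $\mathcal F_{i,t}$. Thus $\tilde u-m=O_*(t^{-1/2})$, and Lemma 1 gives the probability bound. By Lemma 2,
$$m-m^P=\frac{\operatorname{Cov}_P(|\theta|,u\mid\mathcal F_{i,t})}{\mathbb E_P[\,|\theta|\mid\mathcal F_{i,t}]}=O_*(t^{-1}).$$
Expanding $\phi$ at $u$ and using $\mathbb E_t\tilde u=m^P$ gives (2).

Let $\hat H=|\hat\theta_{i,t}|H(Z_{i,t})$, which is $\mathcal F_{i,t}$-measurable. Up to errors of order $t^{-3/2}$, Lemma 1 gives
$$r_i(t)=\tfrac12\mathbb E_P(u-\tilde u)^\top\hat H(u-\tilde u)=\mathbb E_P(u-m^P)^\top\hat H(u-m^P)=2\rho_i(t).$$

*Propagation.* If $i$ is accurate, then (2) and Burkholder's inequality give
$$\frac1t\sum_{s<t}x_{i,s}=\phi(u)+O_*(t^{-1/2}).$$
Choose the unit vector whose image under $\phi$ is closest to this average. It is $\mathcal H_{i,t}$-measurable, and by Lemma 1 it is within $O_*(t^{-1/2})$ of $u$. So $p_{i,t}$ satisfies (1), and everyone who watches $i$ is accurate. By connectedness, all agents are accurate.

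Each conditional mistake probability is now $O_*(t^{-1/2})$. Burkholder's inequality then gives $\mu_t=O_*(t^{-1/2})$. ∎

From here on the network is connected, so $\eta_t=O(1/t)$. For any $\mathcal G_t$-measurable $v$, conditioning gives
$$\mathbb E\rho(u,v)-\mathbb E\rho(u,M_t)=\mathbb E\big[\,|M_t|\,\rho(\bar M_t,\bar v)\big].$$
If $v$ is a unit vector or $v=m_{i,t}$, then Lemma 1 and (1) yield
$$c\|M_t-v\|^2-Ct^{-2}\;\le\; b\,\mathbb E\rho(u,v)-r^*(t)\;\le\; C\|M_t-v\|^2+Ct^{-2}.\tag{3}$$

**The hidden part of a belief.** Write $\sum'$ for the sum over $N\le t<2N$. The next lemma shows that the hidden part is small, and also that it cancels over time.

**Lemma 4.** Let $(\mathcal H_t)$ be a filtration with $\mathcal H_{j,t}\subseteq\mathcal H_t\subseteq\mathcal F_{j,t}$. Put
$$p_t=\mathbb E[u\mid\mathcal H_t],\qquad y_t=m_{j,t}-p_t,\qquad z_t=Q\big(a_{j,t}\ne\pi_{p_t}(X_{j,t})\big).$$
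Then
$$\sum\nolimits'\|y_t\|^2\le CN^{-\gamma},\qquad \sum\nolimits'z_t\le CN^{1-2\gamma},\qquad \Big\|\sum\nolimits'y_t/t\Big\|\le CN^{-1/2-\gamma}.$$

*Proof.* Both $m_{j,t}$ and $p_t$ satisfy (1). Hence
$$2\langle p_t,y_t\rangle=|m_{j,t}|^2-|p_t|^2-|y_t|^2=O_*(t^{-1}).$$
Using the pseudoinverse, define
$$g_t=H(\bar p_t)^{+}\big(x_{j,t}-x_{j,t}(p_t)\big).$$
This vector is $\mathcal H_{t+1}$-measurable, and $\|g_t\|^2\le Cz_t$. By (2) and Lemma 1,
$$\mathbb E_tg_t=(I-\bar p_t\bar p_t^\top)y_t+O_*(t^{-1})=y_t+O_*(t^{-1}).$$
Since $\mathbb E[y_t\mid\mathcal H_t]=0$, we also have $\mathbb E[g_t\mid\mathcal H_t]=O_*(t^{-1})$. Therefore
$$y_t=\big(g_t-\mathbb E[g_t\mid\mathcal H_t]\big)-\big(g_t-\mathbb E_tg_t\big)+O_*(t^{-1}).$$
Each bracket is a martingale difference for its own filtration. So for any interval $I\subseteq[N,3N]$ and constants $|c_t|\le1$,
$$\Big\|\sum_{t\in I}c_ty_t\Big\|^2\le C\sum_{t\in I}z_t+C|I|^2/N^2.\tag{4}$$

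Let $L=\lceil N^{1-\gamma}\rceil$. Both $m_{j,t}$ and $p_t$ are martingales, so
$$\|y_t\|\le\Big\|\frac1L\sum_{s=t}^{t+L-1}y_s\Big\|+\|m_{j,t+L}-m_{j,t}\|+\|p_{t+L}-p_t\|.$$
Orthogonality of increments gives
$$\sum\nolimits'\|m_{j,t+L}-m_{j,t}\|^2\le L\|u-m_{j,N}\|^2\le CL/N,$$
and the same bound holds for $p_t$. Lemmas 1 and 3 give $z_t\le Ct^{-1/2}$, which we use for the indices beyond $2N$. With $Y=\sum'\|y_t\|^2$, inequality (4) now gives
$$Y\le\frac CL\sum\nolimits'z_t+CN^{-1/2}+\frac{CL}N .$$

If $\gamma=1/4$, then $\sum'z_t\le C\sqrt N$, and so $Y\le CN^{-1/4}$.

If $\gamma=1/3$, then $j$ is rational and $z_t\le C\|y_t\|+C/t$. Thus $\sum'z_t\le C\sqrt{NY}+C$, and so $Y\le CN^{-1/6}\sqrt Y+CN^{-1/3}$. This gives $Y\le CN^{-1/3}$ and $\sum'z_t\le CN^{1/3}$.

The third claim is (4) with $c_t=N/t$. ∎

**Upper bound on the information lost.**

**Lemma 5.** Every agent satisfies $\sum'e_i(t)\le CN^{-\gamma/2}$. On a reciprocal network, $\sum'e_i(t)\le CN^{-\gamma}$.

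*Proof.* Let $\epsilon_t^2=\sum_j\|m_{j,t}-p_{j,t}\|^2$. Lemma 4 gives $\sum'\epsilon_t^2\le CN^{-\gamma}$. We suppress $t$ where possible.

If $i$ watches $j$, both of them know $\mathcal H_{j,t}$. By Pythagoras' theorem,
$$e_i+\|m_i-p_j\|^2=\|M-p_j\|^2=e_j+\|m_j-p_j\|^2.\tag{5}$$
In particular $e_i\le e_j+\epsilon^2$. It therefore suffices to bound $e_o$ for one fixed learner $o$.

Every other learner $k$ lies on a closed walk through $o$. Summing (5) along this walk cancels the $e$ terms, so every $\|m_i-p_j\|$ on the walk is at most $C\epsilon$. Hence $\|m_k-m_o\|\le C\epsilon$.

Lemma 2 gives $M=\sum_k\omega_kZ_k+O_2(t^{-1})$, so
$$e_o=\sum_k\omega_k(M-m_o,\,Z_k-m_o)+O(\sqrt{e_o}/t).$$
Agent $k$ knows $Z_k$, so $(M-m_k,Z_k-m_k)=0$. Consequently,
$$(M-m_o,\,Z_k-m_o)=(m_k-m_o,\,Z_k-m_k)+(M-m_o,\,m_k-m_o).$$
Substitute $Z_k-m_k=W_k-W+(M-m_k)+O_2(t^{-1})$ and use $\|M-m_k\|\le\sqrt{e_o}+C\epsilon$. Absorbing the terms containing $\sqrt{e_o}$ into the left side gives
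$$e_o(t)\le2\sum_k\omega_k\big(m_{k,t}-m_{o,t},\,W_{k,t}-W_t\big)+C\epsilon_t^2+Ct^{-2}.\tag{6}$$
Each inner product is at most $C\epsilon_t/\sqrt t$. Cauchy–Schwarz over $t$ proves the first claim.

Now let the network be reciprocal. If $i$ and $j$ watch each other, Lemma 4 applies to both with the same filtration $\mathcal H_{i,t}\vee\mathcal H_{j,t}$. So $m_{k,t}-m_{o,t}$ is a signed sum of at most $2n$ sequences $y_t$ covered by that lemma.

The process $B_t=t(W_{k,t}-W_t)$ is a martingale, and $y_t$ is $\mathcal G_t$-measurable. Therefore
$$\Big|\sum\nolimits'(y_t,\,W_{k,t}-W_t)\Big|=\Big|\Big(\sum\nolimits'y_t/t,\;B_{2N}\Big)\Big|\le CN^{-1/2-\gamma}\sqrt N=CN^{-\gamma}.$$
Summing (6) proves the second claim. ∎

**Lower bound on the information lost.** We show that, over a window of about $N^{1-\gamma}$ rounds, a learner behaves almost as if it ignored its new rewards.

Let $h^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$ be the squared Hellinger distance. Recall that $\mathrm{TV}\le h$, $h^2\le2\,\mathrm{TV}$ and $h^2\le\mathrm{KL}$. We use the following subadditivity result [17, 18]. If two laws $Q,Q'$ of a finite sequence have successive conditional kernels $\nu_s,\nu'_s$, then
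$$h^2(Q,Q')\le C_0\,\mathbb E_Q\sum_sh^2(\nu_s,\nu_s'),\tag{7}$$
where $C_0$ is an absolute constant.

**Lemma 6.** Let the network be reciprocal. Let $k$ be a learner, chosen to be a Thompson sampler if there is one, and let $\nu_t$ be its action distribution in round $t$. There are action distributions $\nu_t'$, depending only on $\mathcal F_{k,N}$, $\mathcal H_{k,t}$ and $X_{k,t}$, such that
$$\sum\nolimits'\mathbb E\,h^2(\nu_t,\nu'_t)\le CN^\gamma .$$

*Proof.* For $\gamma=1/3$, take the point mass at $\pi_{p_{k,t}}(X_{k,t})$. By Lemma 4, the sum is at most $2\sum'z_t\le CN^{1/3}$. The case $\gamma=1/4$ is in Appendix A.2. ∎

**Lemma 7.** In the setting of Lemma 6, every agent $i\ne k$ satisfies $\sum'e_i(t)\ge cN^{-\gamma}$ for large $N$.

*Proof.* Let $L=\lfloor\varepsilon N^{1-\gamma}\rfloor$. For $t\in[N,3N/2)$, consider the window $I=[t,t+L)$.

Define a second law $Q'$ for $\theta$ and the first $t+L$ rounds. Under $Q'$, agent $k$ draws its action from $\nu'_s$ for $s\in I$. All other strategies, and all beliefs, remain the same functions of the histories.

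By (7) and Lemma 6, the average of $h^2(Q,Q')$ over $t$ is at most $CLN^{\gamma-1}\le C\varepsilon$. Fix $\varepsilon$ small. Then $\mathrm{TV}(Q,Q')\le1/4$ for at least half of these $t$. Consider such a $t$.

Let $\mathcal B$ be generated by $\theta$ and all data before round $t+L$, except the rewards of $k$ in $I$. Under $Q'$ those rewards influence nothing else, so $(\xi_{k,s})_{s\in I}$ is independent of $\mathcal B$. The belief $m_{i,t+L}$ is $\mathcal B$-measurable.

Pick a unit vector $v\perp u$ depending only on $\theta$, and note that $|A^\top v|\ge1$. Under $Q'$ and given $\mathcal B$, the variable
$$F=\langle v,\;u+W_{t+L}-m_{i,t+L}\rangle$$
is Gaussian with variance
$$\frac{\omega_k^2}{\tau_k(t+L)^2}\sum_{s\in I}\langle A^\top v,x_{k,s}\rangle^2 .$$
By Assumption 1(b) and Hoeffding's inequality, this variance exceeds $cL/N^2$ with probability tending to one. So $Q'(|F|\le c'\sqrt L/N)\le1/4$ for a small $c'$ and large $N$.

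It follows that $Q(|F|>c'\sqrt L/N)\ge1/2$. Since $M_{t+L}=u+W_{t+L}+O_2(1/N)$, we get $e_i(t+L)\ge cL/N^2$. This holds for at least $N/4$ values of $t$, which proves the lemma. ∎

**The price of hidden rewards.**

**Theorem 1.** Let the network be connected, and let each agent be rational or a Thompson sampler.

1. The reward-aware benchmark is $r^*(t)=\dfrac{\kappa}{\tau t}+O(t^{-3/2})$.

2. Every rational agent, whether learner or observer, satisfies
$$\Gamma_i(N)=O(N^{-\gamma/2}),\qquad R_i(N)=\frac\kappa\tau\log N+O(1),\qquad t\,r_i(t)\to\frac\kappa\tau .$$
Every Thompson sampler satisfies $R_i(N)=\frac{2\kappa}\tau\log N+O(1)$ and $t\,r_i(t)\to\frac{2\kappa}\tau$.

3. Suppose the network is reciprocal, $i$ is rational, and some agent other than $i$ is a learner. Then
$$\Gamma_i(N)=\begin{cases}\Theta(N^{-1/3})&\text{if all agents are rational,}\\ \Theta(N^{-1/4})&\text{if some agent is a Thompson sampler.}\end{cases}$$

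*Proof.* Part 1 is Lemma 2 with $\eta_t=O(1/t)$.

By (3), $\rho_i(t)-r^*(t)$ is comparable to $e_i(t)$ up to $O(t^{-2})$. Sum Lemma 5 over dyadic blocks, and pass from $\rho_i$ to $r_i$ by Lemma 3. This gives the upper bounds on $\Gamma_i$ and both formulas for $R_i$. Lemma 7 gives the lower bound in part 3, since all terms of $\Gamma_i$ are nonnegative.

For the limits, note that $\rho_i$ is nonincreasing and that $\rho_i(t)-\kappa/(\tau t)$ is absolutely summable. Averaging over $[(1-\varepsilon)t,t]$ gives
$$\limsup_t\,t\rho_i(t)\le\frac{\kappa}{(1-\varepsilon)\tau}\qquad\text{for every }\varepsilon\in(0,1).$$
Also $\rho_i\ge r^*$. Thus $t\rho_i(t)\to\kappa/\tau$, and Lemma 3 completes the proof. ∎

By (3), the last step also shows that $e_i(t)=o(1/t)$ for every agent.

**Corollary 1.** Under arbitrary strategies, even with all rewards public,
$$\frac1n\sum_iR_i(N)\ge\Big(\frac\kappa\tau-o(1)\Big)\log N .$$
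Hence every equilibrium on a connected network attains the optimal constant. With $n$ identical learners, each has asymptotically $1/n$ of the regret it would have alone.

*Proof.* We need only consider $N$ with $\sum_iR_i(N)\le(n\kappa/\tau)\log N$. By Assumption 1(a), agent $i$ errs in round $s$ with probability at most $C\varepsilon+Cr_i(s)/\varepsilon$, for any $\varepsilon>0$. So $\mathbb E\mu_t\le C\sqrt{(\log N)/t}$ for $t\le N$.

As $\mu_t\le n$, it follows that $\|\mu_t\|_4\to0$ uniformly over $\log^2N\le t\le N$. On that range, Lemma 2 gives $r_i(t)\ge r^*(t)=(\kappa/\tau+o(1))/t$. Sum over $t$. ∎

**Remark.** Theorem 1 shows how an observer can beat its learner. Half of a Thompson sampler's regret is estimation error and half is its own randomization. The observer averages the second half away.

**The length of the burn-in.** Let $\hat r(N)=\mathbb E_P\,\rho(\theta,\hat v_N)$ be the expected predictive regret of Algorithm 1.

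**Theorem 2.** Apply Algorithm 1 to any agent $j$ of a connected network. Use either loss if $j$ is rational, and the feature loss if $j$ is a Thompson sampler.

1. If $L/N\to0$ and $L/(\sqrt N\log N)\to\infty$, then $N\hat r(N)\to\kappa/\tau$.
2. If $\liminf L/N>0$, then $\liminf N\hat r(N)>\kappa/\tau$.
3. If the network is reciprocal and $L(N)=\lceil N^{1-\gamma}\rceil$, then
$$\sum_{t\ge N}\big(\hat r(t)-r^*(t)\big)=O(N^{-\gamma}\log^2N).$$
By Theorem 1, this is optimal among reward-free procedures up to the logarithm.

*Proof.* Sums over $s$ run over the suffix unless stated otherwise. Let $v_0$ be a unit vector determined by $(\theta,\mathcal G_T)$, and put $\hat\phi(v)=\frac1L\sum_sx_{j,s}(v)$.

Take a $1/N$-net of the sphere. By Bernstein's inequality, Lemma 1 and Assumption 1(a), the following hold at every net point $w$, with probability at least $1-N^{-2}$:

- The vector $\hat\phi(w)-\hat\phi(v_0)$ is within $C\sqrt{|w-v_0|(\log N)/L}+C(\log N)/L$ of $\phi(w)-\phi(v_0)$.
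- At most $C\log N$ suffix contexts have two arms with $w$-scores within $2/N$.

Together with Lemma 1, these give
$$|\hat\phi(v)-\hat\phi(v_0)|\ge c|v-v_0|-C(\log N)/L\qquad\text{for all unit }v.$$
For either loss, optimality of $\hat v_N$ gives $|\hat\phi(\hat v_N)-\hat\phi(v_0)|\le\frac4L\big|\sum_s\ell_s(v_0)\big|$.

In the allowed cases, Lemmas 1 and 3 give $|\mathbb E_s\ell_s(v_0)|\le C|m_{j,s}-v_0|+O_*(1/(s+1))$. Splitting off the martingale part, we obtain
$$|\hat v_N-v_0|\le\frac CL\sum_s|m_{j,s}-v_0|+O_2\Big(\frac{\log N}L+\frac1L\Big(\sum_s\|\ell_s(v_0)\|^2\Big)^{1/2}\Big).\tag{8}$$

*Parts 1 and 3.* Here $T\ge N/2$ for large $N$. Take $v_0=\bar m_{j,T}$ and put $\beta=\|M_N-m_{j,T}\|$. Lemma 2 gives
$$\|M_N-M_T\|\le\|W_N-W_T\|+C/N\le C\sqrt L/N,$$
so $\beta^2\le e_j(T)+CL/N^2$. By conditional Jensen, $\|m_{j,s}-v_0\|\le\beta+C/N$.

Moreover, $\|\ell_s(v_0)\|^2$ is at most $C(\beta+1/N)$ for a rational agent, and at most $CN^{-1/2}$ for a sampler. Thus (8) gives
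$$\|\hat v_N-M_N\|^2\le C\Big(e_j(T)+\frac L{N^2}+\frac{\log^2N}{L^2}+\frac{\mathbf 1\{j\text{ is a sampler}\}}{L\sqrt N}\Big).$$
Part 1 follows from (3) and $e_j(T)=o(1/N)$. Part 3 follows by summing and applying Lemma 5, since $N\mapsto T(N)$ is eventually at most two-to-one.

*Part 2.* Take $v_0=u$. Then $\|\ell_s(u)\|^2\le C(s+1)^{-1/2}$ and $\|m_{j,s}-u-W_s\|=o(s^{-1/2})$. So (8) gives, for a constant $C'$ and up to a term vanishing in $L^2$,
$$\sqrt N\,|\hat v_N-M_N|\ge\sqrt N\,|W_N|-\frac{C'}{\sqrt N}\sum_{1\le s<N}|W_s| .$$
Replacing each chosen feature by the optimal one changes $W_s$ by $O_2(s^{-3/4})$, and makes the summands i.i.d. given $\theta$. Indices $s\le\varepsilon N$ contribute $O_2(\sqrt\varepsilon)$ to the last term. By Donsker's theorem, the right side therefore converges in law to
$$F=|\mathsf B_1|-C'\int_0^1|\mathsf B_r|\,\frac{dr}r ,$$
where, given $\theta$, $\mathsf B$ is a Brownian motion with nonzero covariance.

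We claim that $F>0$ with positive probability. Write $\mathsf B_r=\mathsf B'_r+\chi(r)G$, where $G=\mathsf B_1-\mathsf B_{1-\varepsilon}$ and $\chi(r)=(r-1+\varepsilon)_+/\varepsilon$. Given $\theta$, the vector $G$ is unbounded and independent of $\mathsf B'$. For small $\varepsilon$,
$$F\ge\tfrac12|G|-|\mathsf B_1'|-C'\int_0^1|\mathsf B'_r|\,\frac{dr}r ,$$
which proves the claim. Hence $\liminf N\|\hat v_N-M_N\|^2\ge\mathbb E F_+^2>0$, and (3) finishes the proof. ∎

## 6 Conclusion

With smooth contexts, hiding rewards costs a bounded amount of regret over all time. On reciprocal networks, the cost has the same order as receiving every reward with a delay of $t^{2/3}$ rounds, or $t^{3/4}$ under Thompson sampling. These delays are also the suffix lengths an imitator should keep.

The results average over a prior, and their error constants depend on $d$, $K$ and $n$. Assumption 1 excludes a uniform gap, and LinUCB is not covered. On connected networks that are not reciprocal, we obtain a finite price but do not determine its tail exponent.

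## A Theoretical Details

### A.1 Proof of Lemma 2

**Least squares.** For each learner $k$, put
$$S_{k,t}=\frac1t\sum_{s<t}x_{k,s}x_{k,s}^\top,\qquad U_{k,t}=\frac1t\sum_{s<t}x_{k,s}\xi_{k,s}=O_*(t^{-1/2}).$$
Let $S_t$ and $U_t$ be their $\omega$-weighted averages.

For any strategy, $v^\top S_{k,t}v\ge\frac1t\sum_{s<t}\min_a\langle X^a_{k,s},v\rangle^2$. Assumption 1(b), Hoeffding's inequality and a fixed finite net give $S_{k,t}\succeq cI$, outside an event of probability $Ce^{-ct}$.

When the relevant matrix is at least $cI$, the private and pooled least-squares estimates are
$$\hat\theta_{k,t}=\theta+S_{k,t}^{-1}U_{k,t},\qquad \hat\theta_t=\theta+S_t^{-1}U_t .$$
Otherwise, set the estimate equal to a fixed unit vector. This exceptional event affects none of the bounds below. Both errors are $O_*(t^{-1/2})$.

The optimal features are i.i.d. given $\theta$. Comparing with them gives
$$|S_{k,t}-\Sigma(u)|_{\rm op}\le2\mu_t+O_*(t^{-1/2}).\tag{9}$$
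Since $|\theta|\ge c$, every vector $v$ satisfies
$$\bar v=u+|\theta|^{-1}(I-uu^\top)(v-\theta)+O(|v-\theta|^2).$$
With (9), this gives $Z_{k,t}=u+W_{k,t}+O_2(\eta_t)$. Likewise, the direction $Z_t$ of $\hat\theta_t$ satisfies $Z_t=u+W_t+O_2(\eta_t)$.

**The pooled belief.** Strategies depend on $\theta$ only through the data. So the $Q$-posterior given $\mathcal G_t$ has density proportional to
$$|\theta|f(\theta)\exp\big(-\tfrac{\tau t}2(\theta-\hat\theta_t)^\top S_t(\theta-\hat\theta_t)\big).$$
The gradient of this density integrates to zero, which gives
$$\tau tS_t\,\mathbb E[\theta-\hat\theta_t\mid\mathcal G_t]=\mathbb E\big[\nabla\log(|\theta|f(\theta))\mid\mathcal G_t\big]=O_2(1).$$
The norm $|\hat\theta_t|$ is bounded below outside a $\mathcal G_t$-event of probability $O(t^{-4})$. Expanding $u=\bar\theta$ around $\hat\theta_t$ and conditioning therefore gives
$$M_t=Z_t+O_2(t^{-1}).\tag{10}$$
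This proves the expansion of $M_t$.

**The benchmark.** By (1) and Lemma 1,
$$r^*(t)=\tfrac b2\,\mathbb E\,W_t^\top H(u)W_t+O(t^{-1/2}\eta_t).$$
The noise terms are orthogonal across rounds and agents, so
$$\mathbb E\,W_t^\top H(u)W_t=\frac1{\tau t}\,\mathbb E\operatorname{tr}\big(H(u)AS_tA^\top\big).$$
Replace $S_t$ by $\Sigma(u)$ using (9). The trace becomes $|\theta|^{-2}\operatorname{tr}(H(u)\Sigma(u)^{-1})$. Returning from $Q$ to $P$ gives the constant $\kappa$. ∎

### A.2 Proof of Lemma 6 for a Thompson Sampler

Let $G$ be a standard Gaussian vector. Given a context $X$, let $\Psi(v,\Lambda)$ be the law of the arm $\pi_{v+\Lambda^{1/2}G}(X)$.

**Step 1: moving the mean.** We claim that, for unit vectors $v,w$ and $cI/t\preceq\Lambda\preceq CI/t$,
$$\mathbb E_X\,h^2\big(\Psi(v,\Lambda),\Psi(w,\Lambda)\big)\le C\sqrt t\,|v-w|^2.\tag{11}$$
This is trivial if $|v-w|>1$. Otherwise, $v_\zeta=v+\zeta(w-v)$ has norm at least $1/2$ for $\zeta\in[0,1]$.

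The Gaussian score in $\zeta$ is $\psi=\langle\Lambda^{-1/2}(w-v),G\rangle$, and $|\psi|\le C\sqrt t\,|v-w|\,|G|$. Let $E_a$ be the event that arm $a$ is drawn. The Fisher information of the arm is
$$J_\zeta=\sum_a\frac{(\mathbb E_G\,\psi\mathbf 1_{E_a})^2}{\Pr_G(E_a)},$$
and $h^2\le\frac14\int_0^1J_\zeta\,d\zeta$.

Let $E$ be the event that the drawn arm differs from $\pi_{v_\zeta}(X)$. By Cauchy–Schwarz, the arms other than $\pi_{v_\zeta}(X)$ contribute at most $\mathbb E_G[\psi^2\mathbf 1_E]$. If $\Pr_G(E)\le1/2$, the remaining term obeys the same bound, because $\mathbb E_G\psi=0$. Otherwise it is at most $\mathbb E_G\psi^2\le2\Pr_G(E)\,\mathbb E_G\psi^2$. Hence
$$J_\zeta\le2\,\mathbb E_G[\psi^2\mathbf 1_E]+2\Pr\nolimits_G(E)\,\mathbb E_G\psi^2 .$$
Lemma 1 gives $\Pr_X(E\mid G)\le C|G|/\sqrt t$. Averaging over $X$ proves (11).

**Step 2: the substitute policy.** For $N\le t<2N$, put
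$$\Lambda_t=\big(\tau t\,|\hat\theta_t|^2S_t\big)^{-1},\qquad \Lambda'_t=\big(\tau t\,|\hat\theta_{k,N}|^2S_{k,N}\big)^{-1}.$$
Replace either matrix by $I/t$ if it is undefined or does not lie between $cI/t$ and $CI/t$. This happens with probability $O(N^{-2})$. Define
$$\nu'_t=\Psi(\bar p_{k,t},\Lambda'_t).$$
It depends only on the permitted information, all of which is known to $k$.

Let $\nu_t^*$ be the $P$-conditional law of $\pi_\theta(X_{k,t})$ given $\mathcal G_t$ and $X_{k,t}$. Thompson sampling means that $\nu_t=\mathbb E_P[\nu_t^*\mid\mathcal F_{k,t},X_{k,t}]$. By convexity,
$$\mathbb E_Ph^2(\nu_t,\nu'_t)\le\mathbb E_Ph^2(\nu^*_t,\nu'_t).$$

**Step 3: three comparisons.** The Gaussian log-Sobolev inequality [19] states that a probability measure $\nu$ with density $g$ relative to a Gaussian $\mathcal N$ of covariance $\Lambda$ satisfies
$$\mathrm{KL}(\nu\,\|\,\mathcal N)\le\tfrac12|\Lambda|_{\rm op}\,\mathbb E_\nu|\nabla\log g|^2 .$$
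When $S_t\succeq cI$, the pooled $P$-posterior has density proportional to $f$ relative to $\mathcal N(\hat\theta_t,(\tau tS_t)^{-1})$. Assumption 2, data processing and scale invariance of $\pi_v$ therefore give
$$\mathbb E_Ph^2\big(\nu_t^*,\Psi(Z_t,\Lambda_t)\big)\le C/N .$$

Next, (9) and Lemma 3 give $t(\Lambda_t-\Lambda'_t)=O_2(N^{-1/2})$. The formula for the divergence between Gaussians then gives
$$\mathbb E_Ph^2\big(\Psi(Z_t,\Lambda_t),\Psi(Z_t,\Lambda'_t)\big)\le C/N .$$

Finally, (11), (10) and (1) give
$$\mathbb E_Ph^2\big(\Psi(Z_t,\Lambda'_t),\nu'_t\big)\le C\sqrt N\,\big(e_k(t)+\|m_{k,t}-p_{k,t}\|^2+N^{-2}\big).$$

Combine the three bounds by the triangle inequality, sum over $t$ using Lemmas 4 and 5, and pass from $P$ to $Q$. The result is
$$\sum\nolimits'\mathbb E\,h^2(\nu_t,\nu_t')\le C+C\sqrt N\cdot N^{-1/4}\le CN^{1/4}.\qquad∎$$
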